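# Best Subset Selection Nearly Dominates Concave Regularization: A Risk Hierarchy for $L_0$, $L_1$ and $L_2$ Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection can predict far better than the Lasso, yet it often loses to shrinkage methods when the signal is weak. We study how large this loss can be. For Gaussian noise, every design matrix and every mean vector, we prove that best subset selection with one universal tuning parameter has risk at most $O(\log p\,(\log\log p)^3)$ times that of least squares with *any* concave penalty, up to a negligible remainder. The competitors include MCP, SCAD, $L_q$ for $q\le1$, and $L_0L_1$, and they may be tuned with knowledge of the true mean. No sparsity, eigenvalue or normalization condition is needed. For the Lasso the factor is $O(\log p)$, and a design with constant correlation shows that this order is attained. On the same design, every $L_q$ penalty with $q>1$ beats all concave penalties by a power of $p$. We then determine all dominance relations, up to logarithmic factors, among the seven families built from $L_0$, $L_1$ and $L_2$ penalties. In particular, adding $L_1$ to $L_0$ never gains more than a logarithmic factor, while adding $L_2$ can gain a power of $p$. The main tool is a multiscale transportation argument, which shows that the variance of a concave-penalized fit controls the effective dimension of its support.

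## 1 Introduction

The choice between subset selection and shrinkage is a long-standing question in regression. We consider the model $y=\mu+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$, with a fixed model matrix $X\in\mathbb R^{n\times p}$. Both $X$ and $\mu\in\mathbb R^n$ are arbitrary. The prediction risk and the variance of an estimator $\hat\beta$ are
$$R(\hat\beta)=\mathbb E\|X\hat\beta-\mu\|^2,\qquad V(\hat\beta)=\mathbb E\|X\hat\beta-\mathbb EX\hat\beta\|^2\le R(\hat\beta).$$

Hazimeh and Mazumder [13] developed fast algorithms for the family
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2, \tag{1}$$
and used them to compare its members with each other and with MCP. In their experiments neither pure $L_0$ nor the Lasso was uniformly better. Pure $L_0$ overfitted at low signal, where the best predictions came from methods with a ridge term. They named the onset of this overfitting as a phenomenon that lacked a theory.

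These findings raise two questions. How much can pure $L_0$ lose to other sparse estimators on a given problem? Which terms of Problem (1) are needed? We answer both, up to logarithmic factors, for all designs at once.

**Current Landscape and Related Work:** Existing comparisons are of three kinds.

- **Oracle inequalities.** Best subset selection is within a factor $O(\log p)$ of least squares on the best fixed subset [10, 4]. It also attains the standard rates over $L_1$ balls [5]. Concave penalties satisfy similar bounds under eigenvalue conditions [23]. Such upper bounds do not compare the actual risks of two estimators, since a competitor may do much better than its bound.
- **Lower bounds and experiments.** The Lasso and other separable penalties can be far from optimal on correlated designs [6, 24]. Lower bounds for the Lasso on a given design appear in [1, 16]. The benefit of shrinkage at low signal is studied in [17], and simulations on both sides of the question appear in [3, 12, 13].
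- **Instance-wise comparisons.** Principal component regression is always within a factor of four of ridge regression [8]. This is the closest result in form to ours, but both of its estimators are linear. We know of no published comparison of this kind between best subset selection and concave regularization on general designs.

**Contributions:**

1. We show that best subset selection is within a factor $O(\log p\,(\log\log p)^3)$ of every concave-penalized estimator (Theorem 1), and within $O(\log p)$ of every weighted Lasso (Theorem 2). These factors multiply only the competitor's variance. This extends the risk inflation bound of [10] from fixed subsets to all of these estimators.
2. We show that the factor $\log p$ is necessary, even for the ordinary Lasso and an optimally chosen subset size. Among $L_q$ penalties, a logarithmic comparison holds exactly when $q\le1$ (Theorem 3).
3. We classify the seven subfamilies of Problem (1) (Theorem 4).
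4. We give a warm start from which the descent algorithms of [13] inherit the guarantee of Theorem 2 (Theorem 5).

### 1.1 Notation

We write $\ell=\log(16p)$, so that $\log\ell\ge1$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. For $S\subseteq[p]$, the matrix $X_S$ consists of the columns in $S$, and $\Pi_S$ projects onto their span. The letters $C$ and $c$ denote positive absolute constants. The *loss* of $\beta$ is $\|X\beta-\mu\|^2$. Tuning parameters are nonrandom, but they may depend on $(X,\mu,\sigma)$. Proofs are in the appendix.

## 2 A Hierarchy of Estimators

For a nonempty $\mathcal A\subseteq\{0,1,2\}$, let $R_{\mathcal A}$ be the infimum of the risk of Problem (1) over all nonnegative parameters with $\lambda_i=0$ for $i\notin\mathcal A$. As in [13], we denote the family $\{0,2\}$ by $(L_0L_2)$, and similarly for the others. Thus $(L_1L_2)$ is the elastic net.

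**Definition 1 (Dominance).** We write $\mathcal A\preceq\mathcal B$ if there is a constant $C$ such that $\sigma^2+R_{\mathcal B}\le C\ell^C(\sigma^2+R_{\mathcal A})$ for all $n,p,X,\mu,\sigma$. We write $\asymp$ if the relation holds in both directions, and $\prec$ if it holds in this direction only.

The results of this section establish the following order:
$$\text{Hierarchy:}\qquad (L_1)\ \prec\ (L_0)\ \asymp\ (L_0L_1)\ \prec\ (L_0L_2)\ \prec\ (L_0L_1L_2). \tag{2}$$
We begin with the upper bounds, which apply well beyond Problem (1).

### 2.1 Concave Penalties

**Definition 2 (Concave Penalty).** A lower semicontinuous function $\Omega:\mathbb R^p\to[0,\infty]$ with $\Omega(0)=0$ is a *concave penalty* if, whenever $\Omega(\beta)<\infty$, it is finite and concave on the cone
$$K(\beta)=\{(t_1\beta_1,\dots,t_p\beta_p):t_1,\dots,t_p\ge0\}.$$

The definition covers $\sum_j\rho_j(|\beta_j|)$ for any nonnegative concave functions $\rho_j$ that vanish at zero. Examples are the Lasso, MCP, SCAD, $L_q$ for $q\le 1$, and $L_0L_1$. Cardinality constraints and sign constraints may be added. The associated estimator solves
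$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\Omega(\beta). \tag{3}$$
Although Problem (3) is nonconvex, the function
$$\Phi(y)=\sup_\beta\big\{\langle y,X\beta\rangle-\tfrac12\|X\beta\|^2-\Omega(\beta)\big\}$$
is convex. The next lemma shows that concavity of $\Omega$ forces $\Phi$ to curve along the selected columns.

**Lemma 1.** *Problem (3) has a solution for every $y$, and the fitted vector is unique for almost every $y$. Let $\hat\beta$ be a sparsest solution, let $S$ be its support, and put $A=X_S\,\mathrm{diag}(\hat\beta_S)$. Then $X_S$ has full column rank, and for all $x\in\mathbb R^n$ and $h\in[-1,1]^S$,*
$$\Phi(x)\ \ge\ \Phi(y)+\langle X\hat\beta+Ah,\ x-y\rangle-\tfrac12\|Ah\|^2. \tag{4}$$

From now on, a solution of Problem (3) means a sparsest one, with ties between supports broken in a fixed order. This convention does not affect the risk. The *best subset estimator* $\hat\beta^0$ minimizes
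$$F(\beta)=\tfrac12\|y-X\beta\|^2+36\sigma^2\ell\,\|\beta\|_0 .$$
Our main result is the following.

**Theorem 1.** *For every $X$, every $\mu$ and every concave penalty, the solution $\hat\beta$ of Problem (3) satisfies*
$$R(\hat\beta^0)+\sigma^2\ell\,\mathbb E\|\hat\beta^0\|_0\ \le\ 6R(\hat\beta)+C\ell(\log\ell)^3\,V(\hat\beta)+C\sigma^2/p .$$

The left side does not depend on the penalty, so one estimator competes with all concave penalties simultaneously. The squared bias of the competitor is inflated only by a constant.

### 2.2 The Lasso

A *weighted Lasso* has $\Omega(\beta)=\sum_jw_j|\beta_j|$ with $w\in[0,\infty)^p$. For these penalties the iterated logarithm can be removed.

**Theorem 2.** *For every $X$, every $\mu$ and every weighted Lasso $\hat\beta$,*
$$R(\hat\beta^0)+\sigma^2\ell\,\mathbb E\|\hat\beta^0\|_0\ \le\ 6R(\hat\beta)+C\ell\,V(\hat\beta)+C\sigma^2/p .$$

### 2.3 Lower Bounds under Constant Correlation

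In [13], pure $L_0$ overfitted markedly when the features had constant correlation and the signal was weak. A deterministic design of this type shows the limits of Theorems 1 and 2.

Let $e_0,\dots,e_p$ be the canonical basis of $\mathbb R^{p+1}$, and set
$$X_j=e_0+e_j,\qquad \mu=p^{-3/4}X\mathbf 1,\qquad \sigma=1. \tag{5}$$
All pairwise correlations equal $1/2$. Scaling the columns to unit norm only changes the tuning parameters.

**Theorem 3.** *For the instance (5), the following hold as $p\to\infty$.*

1. *With probability tending to one, for every $k$, least squares on a best subset of size $k$ has loss at least $c\,p^{1/4}\sqrt{\log p}$.*
2. *A suitably tuned ordinary Lasso has risk at most $C\,p^{1/4}/\sqrt{\log p}$.*
3. *For each $q>1$, a suitably tuned penalty $\lambda\|\beta\|_q^q$ has risk at most a constant $C_q$.*

Parts 1 and 2 show that Theorem 2 has the exact order, however the subset size is chosen. Part 1 and Theorem 1 show that on this instance **every** concave penalty has risk at least
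$$\frac{c\,p^{1/4}}{\sqrt{\ell}\,(\log\ell)^3}. \tag{6}$$
By Part 3, ridge regression has bounded risk there.

### 2.4 The Full Hierarchy

**Theorem 4.** *We have $\mathcal A\preceq\mathcal B$ if and only if $\mathcal A\subseteq\mathcal B$, or $\mathcal A\subseteq\{0,1\}$ and $0\in\mathcal B$. In every other case there are instances with $p\to\infty$, unit-norm columns and $\mu$ in the range of $X$, for which*
$$R_{\mathcal A}\le C\sigma^2\ell\qquad\text{and}\qquad R_{\mathcal B}\ge c\,\sigma^2p^{1/5}.$$

This proves (2). It also shows that the elastic net and $(L_0L_2)$ are incomparable. So the $L_1$ term is redundant next to $L_0$ alone, but it is not redundant once a ridge term is present.

## 3 Thinning and Algorithms

We prove Theorems 1 and 2 by turning the competitor into a sparser vector with a similar fit. Section 3.1 describes this operation and Section 3.2 analyzes it. Section 3.3 uses it as a warm start. By rescaling, we assume $\sigma=1$ in this section and in the appendix.

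### 3.1 Thinning a Solution

Let $\hat\beta$, $S$ and $A$ be as in Lemma 1. Define the *effective dimension*
$$d(A)=\operatorname{tr}\big[A(I+A^TA)^{-1}A^T\big]\le|S|.$$
Variables with small coefficients contribute little to $d(A)$.

> **Subroutine 1: Thin($\hat\beta$)**
> 1. Draw $T\subseteq S$ with probability proportional to $\det(A_T^TA_T)$. The empty set has weight one.
> 2. Return the vector $\tilde\beta$ supported on $T$ for which $X\tilde\beta=\Pi_TX\hat\beta$.

Step 1 samples a determinantal point process, which takes polynomial time [14]. The next lemma follows from a known identity for such processes [7].

**Lemma 2.** *Given $y$, we have $\mathbb E|T|=d(A)$ and $\mathbb E\|X\tilde\beta-X\hat\beta\|^2\le|S|$.*

We also need the usual oracle inequality for the $L_0$ penalty [10, 4], in a form that allows a random comparison vector.

**Lemma 3.** *If random vectors $\beta$ and $\tilde\beta$ satisfy $F(\beta)\le F(\tilde\beta)$ almost surely, then*
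$$R(\beta)+48\ell\,\mathbb E\|\beta\|_0\le3R(\tilde\beta)+240\ell\,\mathbb E\|\tilde\beta\|_0+8p^{-2}.$$

### 3.2 Analysis of the Support

Write $V=V(\hat\beta)$, and put
$$s=\mathbb E|S|,\qquad d=\mathbb E\,d(A),\qquad W=\mathbb E\langle\epsilon,X\hat\beta\rangle .$$
The quantity $W$ is the degrees of freedom of the fit. By Lemmas 2 and 3, any $\beta$ with $F(\beta)\le F(\mathrm{Thin}(\hat\beta))$ satisfies
$$R(\beta)+48\ell\,\mathbb E\|\beta\|_0\ \le\ 6R(\hat\beta)+6s+240\ell d+8p^{-2}. \tag{7}$$
It remains to bound $s$ and $d$ in terms of the variance.

**Lemma 4.** *For every concave penalty, $s\le W\le24\ell V+p^{-2}$.*

The first inequality is an equality for the Lasso [21]. The gap $W-s$ for subset selection is studied in [20]. Since $d\le s$, Lemma 4 already gives a comparison with the factor $\ell^2$. The following lemma, which is the main technical step, removes almost a full factor of $\ell$.

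**Lemma 5.** *For every concave penalty with $V>0$, we have $d\le CV\log^3(2+W/V)$.*

The idea is that Inequality (4) makes $\Phi$ grow when the noise moves along the selected columns. Moves that preserve the law of the noise cannot increase $\mathbb E\Phi$, so this growth must be offset by variation in the fit. The difficulty is that the selected columns depend on the noise. We construct suitable moves by revealing a random direction gradually through a Gaussian channel. This part is inspired by Talagrand's multiscale lower bounds for Gaussian processes [18] and by stochastic localization [9].

For the Lasso we can instead condition on the selected support. Call $w\in(0,\infty)^p$ *regular* if, at every point of the polyhedron
$$Q_w=\{r:|X_j^Tr|\le w_j\text{ for all }j\},$$
the tight constraints have linearly independent columns $X_j$. Almost every $w$ is regular.

**Lemma 6.** *For a weighted Lasso with regular weights, $d\le4V$.*

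### 3.3 Warm Starts for Local Search

Inequality (7) uses only an objective value. It therefore applies to descent methods, including the coordinate descent and swap algorithms of [13].

> **Algorithm 1: Descent from a Thinned Lasso Path**
> 1. Compute the Lasso solutions $\hat\beta^{(1)},\dots,\hat\beta^{(K)}$ for a fixed grid of regular weights.
> 2. Thin each solution, and keep the result with the smallest value of $F$.
> 3. Run any descent method for $F$ from this point, and stop at any time.

**Theorem 5.** *For every $X$ and $\mu$, the output $\beta$ of Algorithm 1 satisfies*
$$R(\beta)+\ell\,\mathbb E\|\beta\|_0\le\min_{i\le K}\big\{6R(\hat\beta^{(i)})+C\ell\,V(\hat\beta^{(i)})\big\}+C/p .$$

**Remark 1.** Local optimality alone gives no such guarantee, even for the FSI($k$) minima of [13], which no swap of up to $k$ variables can improve. Take $n=p=k+1$, $X_j=e_j-(1-\eta)\mathbf 1/p$ and $\mu=M\mathbf 1$. As $\eta\downarrow0$, we have $\Pi_S\mu\to0$ for all $|S|\le k$. By (8) below, for small $\eta$ the zero vector is an FSI($k$) minimum of $F$ with probability at least $1/2$. Its loss $pM^2$ is arbitrarily large, while least squares has risk $p$.

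## 4 Conclusion

We compared best subset selection with concave regularization on arbitrary designs. The worst-case risk ratio is $(\log p)^{1+o(1)}$ over all concave penalties, and it has order exactly $\log p$ for the Lasso. Penalties $L_q$ with $q>1$ can gain a power of $p$. This distinction is consistent with the experiments of [13], where the ridge term was the most useful addition to $L_0$ at low signal.

Our comparisons concern in-sample prediction under Gaussian noise, and the competitors are global minimizers with nonrandom tuning. They do not cover stepwise regression or the relaxed Lasso. We do not know whether the factor $(\log\log p)^3$ in Theorem 1 can be removed.

## A Appendix: Proofs and Technical Details

Throughout, $f=X\hat\beta$ denotes the fit, and $\gamma$ denotes the law $N(0,I_n)$.

### A.1 Proof of Lemma 1

Suppose that $\Omega(\beta)<\infty$, and that $Xb=0$ for some $b\ne0$ supported within the support of $\beta$. The set $\{t:\beta+tb\in K(\beta)\}$ is a closed segment or half-line. On this set $\Omega(\beta+tb)$ is concave and nonnegative, so it is minimized at an endpoint. At an endpoint the support is smaller and the fit is unchanged.

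It therefore suffices to minimize over supports with independent columns. On each of the corresponding coordinate subspaces, the objective is lower semicontinuous and coercive. This proves existence and the rank statement.

Every optimal fit is a subgradient of $\Phi$, and $0\le\Phi(y)\le\|y\|^2/2$. Hence the fit equals $\nabla\Phi(y)$ almost everywhere. Comparison with $\beta=0$ gives $\|f\|\le2\|y\|$, which justifies the expectations taken below.

For $h\in[-1,1]^S$, let $\beta(h)$ have entries $(1+h_j)\hat\beta_j$ on $S$ and zeros elsewhere. Then $X\beta(h)=f+Ah$. The concave function $h\mapsto\Omega(\beta(h))$ has a supergradient $\zeta$ at $0$. By the optimality of $\hat\beta$, the smooth function $\frac12\|y-f-Ah\|^2+\langle\zeta,h\rangle$ is minimized over the cube at $0$. Thus $\zeta=A^T(y-f)$, and
$$\Omega(\beta(h))\le\Omega(\hat\beta)+\langle y-f,Ah\rangle .$$
Substituting $\beta(h)$ into the definition of $\Phi(x)$ gives (4). ∎

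### A.2 Proof of Lemma 2

The principal minor expansion gives
$$\sum_Tt^{|T|}\det(A_T^TA_T)=\det(I+tAA^T).$$
The logarithmic derivative at $t=1$ shows that $\mathbb E|T|=d(A)$.

Next, $\det(A_T^TA_T)\,\|(I-\Pi_T)f\|^2$ is the Gram determinant of $[A_T,f]$. By the same expansion, its sum over $T$ is
$$\det(I+AA^T+ff^T)-\det(I+AA^T)=\det(I+AA^T)\,f^T(I+AA^T)^{-1}f .$$
Finally, $f=A\mathbf 1$ and $A^T(I+AA^T)^{-1}A\preceq I$, so $f^T(I+AA^T)^{-1}f\le|S|$. ∎

### A.3 Proof of Lemma 3

Let $Z=\max_{U\subseteq[p]}\{\|\Pi_U\epsilon\|^2-12\ell|U|\}$. The chi-square moment generating function gives
$$\mathbb Ee^{Z/4}\le\sum_U2^{|U|/2}e^{-3\ell|U|}=(1+\sqrt2e^{-3\ell})^p .$$
By Jensen's inequality,
$$Z\ge0,\qquad \mathbb EZ\le p^{-2},\qquad \|\Pi_U\epsilon\|^2\le12\ell|U|+Z\ \text{ for all }U. \tag{8}$$

Put $r=X\beta-\mu$ and $\tilde r=X\tilde\beta-\mu$, and let $U$ be the union of the two supports. The hypothesis reads
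$$\|r\|^2+72\ell\|\beta\|_0\le\|\tilde r\|^2+72\ell\|\tilde\beta\|_0+2\langle\Pi_U\epsilon,r-\tilde r\rangle .$$
The last term is at most $4\|\Pi_U\epsilon\|^2+\frac12\|r\|^2+\frac12\|\tilde r\|^2$. Apply (8), rearrange, and take expectations. ∎

### A.4 Proof of Lemma 4

Let $z\sim\gamma$ be independent of $y$. Given $(y,z)$, for all small $t>0$ we may take $x=y\pm tz$ and $Ah=\pm t\Pi_Sz$ in (4). Adding the two inequalities gives
$$t^{-2}\big[\Phi(y+tz)+\Phi(y-tz)-2\Phi(y)\big]\ge\|\Pi_Sz\|^2 .$$
By convexity, the left side is nonnegative for every $t$. Its expectation is
$$2t^{-2}\,\mathbb E\big[\Phi(\mu+\sqrt{1+t^2}\,\epsilon)-\Phi(\mu+\epsilon)\big],$$
which tends to $W$ by dominated convergence. Fatou's lemma gives $s\le W$.

Now let $(\epsilon',f',S')$ be an independent copy of $(\epsilon,f,S)$. Then
$$2W=\mathbb E\langle\Pi_{S\cup S'}(\epsilon-\epsilon'),\,f-f'\rangle,\qquad \mathbb E\|f-f'\|^2=2V .$$
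Apply the Cauchy–Schwarz inequality, and then (8) to $(\epsilon-\epsilon')/\sqrt2$. This gives
$$W^2\le V(24\ell s+p^{-2})\le V(24\ell W+p^{-2}).$$
If $W>V$, divide by $W$. Otherwise the claim is immediate. ∎

### A.5 Proof of Lemma 5

We use three standard facts. Here $\mathcal I$ denotes mutual information.

- **(F1)** [19] Every law $\nu$ on $\mathbb R^n$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
- **(F2)** [11] Let $u$ be square integrable, let $B$ be an independent standard Brownian motion, and put $Y_\tau=\tau u+B_\tau$. Then $Y_\tau$ is sufficient for $u$ among the observations up to time $\tau$. Moreover, $\mathcal I(u;Y_\tau)=\frac12\int_0^\tau m(t)\,dt$, where $m(t)=\mathbb E\|u-\mathbb E[u|Y_t]\|^2$ is nonincreasing.
- **(F3)** [22] Suppose a smooth prior density on a cube vanishes on the boundary and has Fisher information matrix $J_0$. In a Gaussian linear model with information matrix $J_1$, every estimator has Bayes mean squared error matrix at least $(J_0+J_1)^{-1}$.

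We may assume $d\ge V$, since otherwise there is nothing to prove. Put $v=f-\mathbb Ef$.

**Step 1: A random direction.** Given $\epsilon$, draw $\xi\in[-1,1]^S$ with independent coordinates of density $\cos^2(\pi x/2)$. This prior has information matrix $\pi^2I$. With an independent $g\sim\gamma$, define
$$u=\tfrac12A\big(\xi-\mathbb E[\xi\mid\epsilon,\,A\xi+g]\big).$$
Then $u=Ah$ for some $h\in[-1,1]^S$.

Since $\mathrm{Cov}(\xi\mid\epsilon)\preceq I$, the linear estimator $(I+A^TA)^{-1}A^T(A\xi+g)$ of $\xi$ has error matrix at most $(I+A^TA)^{-1}$. The conditional mean does at least as well, so $\mathbb E\|u\|^2\le d$.

Define $Y_\tau$ and $m(\tau)$ as in (F2), with $B$ independent of everything so far. Put $u_\tau=\mathbb E[u|Y_\tau]$ and $m(\infty)=0$. Revealing $\epsilon$ and $A\xi+g$ can only lower the error in estimating $u$. Once they are revealed, observing $Y_2$ is equivalent to observing $A\xi+B_2$. The total information about $\xi$ is then
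$$\pi^2I+\tfrac32A^TA\preceq\pi^2(I+A^TA).$$
By (F3),
$$m(0)\le d,\qquad m(2)\ge d/(4\pi^2)\ge d/40 . \tag{9}$$

**Step 2: An inequality for couplings.** Let $\epsilon^+$ and $\epsilon^-$ each have law $\gamma$, with arbitrary dependence on $(\epsilon,u)$. Fix $\theta\in(0,1]$. Apply (4) at $x=\mu+\epsilon^\pm$, with $Ah=\pm\theta u$.

Taking expectations cancels the terms involving $\Phi$. We may also replace $f$ by $v$, because $\epsilon^\pm-\epsilon$ has mean zero. Adding the two inequalities gives
$$\theta\,\mathbb E\langle u,\epsilon^+-\epsilon^-\rangle\le\mathbb E\langle v,\,2\epsilon-\epsilon^+-\epsilon^-\rangle+\theta^2d . \tag{10}$$

**Step 3: Construction of the couplings.** Fix $0<\tau<\tau'\le\infty$ and $\kappa>0$. Let $\omega=(Y_\tau,Y_{\tau'})$, where we set $Y_\infty=u$.

We first construct $\epsilon_0\sim\gamma$, independent of $\omega$, such that
$$\mathbb E\langle v,\epsilon-\epsilon_0\rangle\le\Gamma(\tau'),\qquad\text{where}\quad \Gamma(\tau')=\begin{cases}\sqrt{Vd\tau'}&\text{if }\tau'<\infty,\\ W&\text{if }\tau'=\infty.\end{cases}$$
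If $\tau'=\infty$, take $\epsilon_0$ independent of everything. Otherwise, data processing and (F2) give $\mathcal I(\epsilon;\omega)\le\mathcal I(u;\omega)\le d\tau'/2$. Apply (F1) to the conditional law of $\epsilon$ given $\omega$. This yields $\epsilon_0$ with conditional law $\gamma$ and $\mathbb E\|\epsilon-\epsilon_0\|^2\le d\tau'$. The Cauchy–Schwarz inequality gives the bound.

Next draw $u'$ from the law of $u$ given $\omega$, conditionally independently of all previous variables. Put $z=u'-u_\tau$. Then $\epsilon_0$ is independent of $(u',\omega)$, and
$$\mathbb E\|z\|^2=m(\tau),\qquad \mathbb E\langle u,z\rangle=m(\tau)-m(\tau').$$

Let $\Delta=m(\tau)-m(\tau+\kappa^2)$. Given $Y_\tau$, observing $\epsilon_0\pm\kappa z$ amounts to observing $u'$ through a Gaussian channel for an additional time $\kappa^2$. By (F2), for either sign,
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\epsilon_0\pm\kappa z\mid Y_\tau)\,\|\,\gamma\big)&=\tfrac12\kappa^2m(\tau)-\mathcal I(z;\epsilon_0\pm\kappa z\mid Y_\tau)\\&=\tfrac12\int_\tau^{\tau+\kappa^2}\big(m(\tau)-m(t)\big)\,dt\ \le\ \tfrac12\kappa^2\Delta .\end{aligned}$$
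By (F1), we can extend the probability space to obtain
$$\epsilon^\pm=\epsilon_0\pm\kappa z+r^\pm,\qquad \epsilon^\pm\sim\gamma,\qquad \mathbb E\|r^\pm\|^2\le\kappa^2\Delta .$$

Substitute these vectors into (10). The term $z$ cancels on the right side. Bound the terms containing $r^\pm$ by Cauchy–Schwarz, and divide by $2\theta\kappa$. We obtain
$$m(\tau)-m(\tau')\le\Big(\sqrt d+\frac{\sqrt V}{\theta}\Big)\sqrt\Delta+\frac{\Gamma(\tau')}{\theta\kappa}+\frac{\theta d}{2\kappa}. \tag{11}$$

**Step 4: Summing over scales.** Let $\delta=\sqrt{V/d}\le1$ and $\tau_j=2^j$. For an integer $J\ge2$ to be chosen, put
$$a_j=\frac{m(\tau_j)-m(\tau_{j+1})}{d}\quad(0\le j<J),\qquad a_J=\frac{m(\tau_J)}d .$$
By (9), we have $\sum_{j=0}^Ja_j\le1$ and $\sum_{j=1}^Ja_j\ge1/40$.

Fix $1\le j\le J$ and a positive integer $K$. Divide $[\tau_{j-1},\tau_j]$ into $K$ equal intervals. One of them, say $[\tau,\tau+\kappa^2]$ with $\kappa^2=\tau_{j-1}/K$, has $\Delta\le d\,a_{j-1}/K$. We apply (11) to this interval with the following choices:

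- If $j<J$, take $\tau'=\tau_{j+1}$ and $\theta=\min\{1,\delta^{1/2}\tau_{j-1}^{1/4}\}$.
- If $j=J$, take $\tau'=\infty$ and $\theta=1$.

In both cases $\theta\ge\delta$, and the left side of (11) is at least $d\,a_j$. Therefore
$$a_j\le2\sqrt{a_{j-1}/K}+b_j\sqrt K,$$
where
$$b_j=2\delta+3\delta^{1/2}\tau_{j-1}^{-1/4}\quad(j<J),\qquad b_J=(1+W/V)\,\tau_{J-1}^{-1/2}.$$
The choice $K=\max\{1,\lceil\sqrt{a_{j-1}}/b_j\rceil\}$ gives $a_j\le3a_{j-1}^{1/4}b_j^{1/2}+b_j$.

Let $H=\sum_{j=1}^Jb_j^{2/3}$. Summing over $j$ and using Hölder's inequality, we get
$$1/40\le3H^{3/4}+H^{3/2}.$$
Hence $H\ge c_0$ for an absolute constant $c_0>0$.

Take $J=\lceil2\log_2(1+W/V)\rceil+C_0$, where the absolute integer $C_0$ is large enough that $b_J^{2/3}\le c_0/2$. The other terms of $H$ sum to at most $C(J\delta^{2/3}+\delta^{1/3})$. It follows that $\delta\ge cJ^{-3/2}$, that is, $d\le CVJ^3$. ∎

### A.6 Proof of Lemma 6

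We first prove a covariance bound for truncated Gaussian vectors.

**Lemma 7.** *Let $b$ have density proportional to $e^{-U}$ on $(0,\infty)^k$, where $U$ is quadratic with Hessian $G\succ0$. Let $D=\mathrm{diag}(b)$. Then $\mathrm{Cov}(b)\succeq\frac14\mathbb E\big[(G+D^{-2})^{-1}\big]$.*

*Proof.* Put $N=(I+DGD)^{-1}$ and $M=DND=(G+D^{-2})^{-1}$. Fix $x\in\mathbb R^k$, and let $h=Mx$. This vector field is smooth on $\mathbb R^k$, its derivatives grow at most polynomially, and $h_j=0$ whenever $b_j=0$.

For any field $\chi$ with these properties, put $\mathcal D\chi=\langle\chi,\nabla U\rangle-\operatorname{div}\chi$. Integration by parts has no boundary terms. So for smooth $\phi$ with polynomially growing derivatives,
$$\mathbb E[\phi\,\mathcal D\chi]=\mathbb E\langle\chi,\nabla\phi\rangle .$$
In particular, $\mathbb E\mathcal Dh=0$ and $\mathbb E[\langle x,b\rangle\mathcal Dh]=\alpha$, where $\alpha=\mathbb E\,x^TMx$.

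The field $\sum_jh_j\partial_jh$ has the same properties as $h$. Apply the formula to this field with $\phi=1$, and to $h$ with $\phi=\mathcal Dh$. Combining the results gives the second-order Stein identity (compare [2]):
$$\mathbb E(\mathcal Dh)^2=\mathbb E\Big[h^TGh+\sum_{i,j}\partial_ih_j\,\partial_jh_i\Big].$$

Differentiating the inverse gives $\partial_jh_i=2b_j^{-3}M_{ij}h_j$. With $z=D^{-1}h$, the double sum equals $4\sum_{i,j}N_{ij}^2z_iz_j$. This is at most $4\|z\|^2$, because $\sum_jN_{ij}^2\le1$ for every $i$. Hence
$$\mathbb E(\mathcal Dh)^2\le4\,\mathbb E\,h^T(G+D^{-2})h=4\alpha .$$
The Cauchy–Schwarz inequality now gives $\alpha^2\le4\alpha\operatorname{Var}\langle x,b\rangle$. ∎

For regular weights the Lasso solution is unique. By the optimality conditions, it has support $S$ and signs $\varsigma$ exactly when
$$y=X_Sb+r,\qquad \operatorname{sign}(b)=\varsigma,\qquad r\in Q_w,\qquad X_j^Tr=\varsigma_jw_j\ \ (j\in S)$$
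for some $b$ and $r$. The last condition fixes $\Pi_Sr$. The event therefore splits into a sign condition on $\Pi_Sy$ and a condition on the independent vector $(I-\Pi_S)y$, as in [15].

Given $(S,\varsigma)$, the vector $\hat\beta_S$ is thus Gaussian with precision matrix $G=X_S^TX_S$, truncated to an orthant. Apply Lemma 7 after changing signs. By the law of total variance,
$$V\ge\tfrac14\,\mathbb E\operatorname{tr}\big[X_S\big(G+\mathrm{diag}(\hat\beta_S)^{-2}\big)^{-1}X_S^T\big]=d/4.\qquad∎$$

### A.7 Proofs of Theorems 1, 2 and 5

**Theorem 1.** If $V=0$, then $W=s=d=0$. Otherwise, Lemmas 4 and 5 give
$$d\le CV\Big[\log^3(2+24\ell)+\log^3\Big(1+\frac1{p^2V}\Big)\Big]\le CV(\log\ell)^3+Cp^{-2}.$$
Insert this bound and Lemma 4 into (7), with $\beta=\hat\beta^0$.

**Theorem 2.** For regular weights, insert Lemmas 4 and 6 into (7).

If a positive vector $w$ is not regular, then some minimal dependent set of columns is tight at a point of $Q_w$. Its linear relation $\sum_jc_jX_j=0$ forces $\sum_j\pm c_jw_j=0$ for some choice of signs. So the irregular weights lie in finitely many hyperplanes, and every $w\ge0$ is a coordinatewise decreasing limit of regular weights.

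The Lasso residual is the projection of $y$ onto $Q_w$. Projections onto decreasing closed convex sets converge to the projection onto their intersection. By dominated convergence, $R$ and $V$ converge, and the inequality passes to the limit.

**Theorem 5.** The output satisfies $F(\beta)\le F(\mathrm{Thin}(\hat\beta^{(i)}))$ for every $i$. Apply (7) with Lemmas 4 and 6. ∎

### A.8 Proof of Theorem 3

Put $M=p^{1/4}$, $\alpha=M/p$ and $\Lambda=\sqrt{\log p}$, so that $\mu=(M,\alpha,\dots,\alpha)$.

**Part 1.)** For $|S|=k$, let $b_S=(I-\Pi_S)\mu$ and $t=(M-k\alpha)/(k+1)$. The entries of $b_S$ are $t$ at coordinate $0$, $-t$ on $S$, and $\alpha$ elsewhere. Hence
$$\|b_S\|_1\le2M,\qquad \|b_S\|^2=\frac{(M-k\alpha)^2}{k+1}+(p-k)\alpha^2 .$$
The loss of least squares on $S$ is $\|b_S\|^2+\|\Pi_S\epsilon\|^2$. Let $k_0=2\lceil10M/\Lambda\rceil$. If $k<k_0$, the first term is at least $M^2/(4k_0)\ge cM\Lambda$.

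For $k\ge k_0$, note that a best subset of size $k$ maximizes
$$\Psi(S)=\|\epsilon\|^2-\|(I-\Pi_S)y\|^2=\|\Pi_S\epsilon\|^2-2\langle\epsilon,b_S\rangle-\|b_S\|^2 .$$
With probability tending to one, the following two events hold:

- $\|\epsilon\|_\infty\le2\Lambda$, so that $|2\langle\epsilon,b_S\rangle|\le8M\Lambda$ for all $S$.
- There is a set $S_0\subseteq[p]$ consisting of $k_0/2$ indices with $\epsilon_j\ge\Lambda$ and $k_0/2$ indices with $\epsilon_j\le-\Lambda$. Indeed, the number of indices of each type is binomial with mean $p^{1/2-o(1)}$.

The vector $\sum_{j\in S_0}\operatorname{sign}(\epsilon_j)e_j$ lies in the span of $X_{S_0}$. Thus $\|\Pi_{S_0}\epsilon\|^2\ge k_0\Lambda^2\ge20M\Lambda$. Also $\|b_{S_0}\|^2\le M\Lambda$, so $\Psi(S_0)\ge11M\Lambda$.

A best subset $S$ of size $k\ge k_0$ has $\Psi(S)\ge\Psi(S_0)$. Therefore $\|\Pi_S\epsilon\|^2\ge3M\Lambda$.

**Parts 2 and 3.)** Fix $q\ge1$, and let $\eta$ be the proximal map of $\lambda|\cdot|^q$. It is odd and nondecreasing. With $r=y_0-\sum_j\hat\beta_j$, the optimality conditions are
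$$\hat\beta_j=\eta(y_j+r),\qquad \psi(r):=r+\sum_{j=1}^p\eta(y_j+r)=y_0 .$$
By continuity, choose $\lambda$ so that $p\,\mathbb E\eta(y_1+1)=2M$. We next bound $Q=p\,\mathbb E\eta(|y_1|+1)^2$.

For $q=1$, let $\tau=\lambda-1-\alpha$, and let $g$ be a standard normal variable. The choice of $\lambda$ reads
$$\mathbb E(g-\tau)_+-\mathbb E(g-\tau-2-2\alpha)_+=2p^{-3/4}.$$
Thus $\tau\to\infty$, the second term is negligible compared with the first, and $\tau\sim\sqrt{3/2}\,\Lambda$. Integration by parts gives $\mathbb E(g-\tau)_+^2\le(2/\tau)\,\mathbb E(g-\tau)_+$. Hence $Q\le CM/\Lambda$.

For $q>1$ and $x\ge0$, we have $x=\eta(x)+\lambda q\,\eta(x)^{q-1}$. It follows that $\eta(x)\le x^\rho\eta(1)$ for $x\ge1$, where $\rho=\max\{1,1/(q-1)\}$. The density of $y_1+1$ is larger at $x$ than at $-x$ for every $x>0$, and the gap is bounded below on $[1,2]$. So $\mathbb E\eta(y_1+1)\ge c\,\eta(1)$. Therefore $\eta(1)\le CM/p$, and $Q\le C_qM^2/p\le C_q$.

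In both cases, $\psi(1)$ has mean $2M+1$ and $\psi(-1)$ has negative mean. Each has variance at most $Q=o(M^2)$. Since $\psi$ is increasing and $y_0=M+\epsilon_0$, we have $|r|\le1$ with probability tending to one. On this event, the loss is
$$(\epsilon_0-r)^2+\sum_j(\hat\beta_j-\alpha)^2\le2\epsilon_0^2+4+2\sum_j\eta(|y_j|+1)^2 .$$
So the median loss is at most $C(1+Q)$.

For a convex penalty, the fit is $1$-Lipschitz in $y$. Gaussian concentration then gives
$$\text{risk}\le C(1+\text{median loss}), \tag{12}$$
which completes the proof. ∎

### A.9 Proof of Theorem 4

The stated dominance relations follow from inclusion and from Theorem 1. For every other pair, choose $i\in\mathcal A\setminus\mathcal B$.

- If $i=2$, then $\mathcal B\subseteq\{0,1\}$.
- If $i=0$, then $\mathcal B\subseteq\{1,2\}$.
- If $i=1$ and $0\notin\mathcal B$, then $\mathcal B=\{2\}$.
- If $i=1$ and $0\in\mathcal B$, then $\mathcal A\supseteq\{1,2\}$ and $\mathcal B\subseteq\{0,2\}$.

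Four examples therefore suffice.

**Part 1.) $(L_2)$ against $(L_0L_1)$.** Use the instance (5), with Part 3 of Theorem 3 and the bound (6).

**Part 2.) $(L_0)$ against $(L_1L_2)$.** Let $X_1,X_2=\sqrt{1-p^{-2}}\,e_1\pm p^{-1}e_2$, let $X_j=e_j$ for $j\ge3$, and let $\mu=\sqrt p\,e_2$. The mean is a combination of two columns, so Lemma 3 gives $R_{\{0\}}\le C\ell$.

With probability tending to one, $y_1^2+y_2^2\le2p$ and $\sum_{j\ge3}(|\epsilon_j|-1)_+^2\ge cp$. Consider an elastic net solution on this event. If its second fitted coordinate is below $\sqrt p/2$, then its loss is at least $p/4$.

Otherwise $|\hat\beta_1|+|\hat\beta_2|\ge p^{3/2}/2$. Comparison with $\beta_1=\beta_2=0$ shows that the penalty on these two coordinates is at most $p$. Hence $\lambda_1,\lambda_2\le1$ for large $p$. The remaining coordinates then contribute a loss of
$$\sum_{j\ge3}\frac{(|\epsilon_j|-\lambda_1)_+^2}{(1+2\lambda_2)^2}\ge\frac{cp}9 .$$

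**Part 3.) $(L_1)$ against $(L_2)$.** Let $X=I_p$ and $\mu=\sqrt p\,e_1$. Soft thresholding at $\sqrt{2\log p}$ has risk at most $C\ell$. A ridge fit $ty$ has risk $p(1-t)^2+pt^2\ge p/2$.

**Part 4.) $(L_1L_2)$ against $(L_0L_2)$.** Let $p=2N+1$, $\zeta=N^{-3/4}$, $b=N^{3/8}$ and $M=Nb$. The design consists of three mutually orthogonal blocks, so Problem (1) separates across them.

- Block I is one unit column, with true coefficient $N$.
- Block II has $N$ orthonormal columns, with true coefficients $0$.
- Block III has the $N$ columns $\sqrt{1-\zeta^2}\,e_0+\zeta e_j$, each with true coefficient $b$.

*Upper bound for the elastic net.* Take $\lambda_1=\sqrt{2\log N}$ and $\kappa=2\lambda_2=1/N$. Blocks I and II contribute risk at most $C\ell$.

The Gram matrix $G$ of Block III has an eigenvalue of at least $N/2$ along $\mathbf 1$. Its other eigenvalues equal $\zeta^2$. Within this block, define
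$$\bar\beta=b\mathbf 1+(G+\kappa I)^{-1}\big(X^T\epsilon-(\lambda_1+\kappa b)\mathbf 1\big).$$
Each coordinate has mean $b-o(1)$ and standard deviation at most $\zeta/\kappa=N^{1/4}$. With probability tending to one all coordinates are positive, and then $\bar\beta$ is the elastic net solution. Its expected loss is at most
$$2(\lambda_1+\kappa b)^2+1+N\zeta^4/\kappa^2\le C\ell .$$
By (12), $R_{\{1,2\}}\le C\ell$.

*Lower bound for $(L_0L_2)$.* With probability tending to one, the noise satisfies three conditions. It has magnitude at most $N^{1/8}$ in Block I, it exceeds $2$ in at least $cN$ coordinates of Block II, and it has norm at most $2\sqrt N$ in Block III. On this event, suppose that a solution has loss at most $N^{1/4}$, with $N$ large.

In Block I the fit is the response divided by $1+2\lambda_2$. This forces $\lambda_2\le2N^{-7/8}$.

In Block II a coordinate is retained when $\epsilon_j^2>2\lambda_0(1+2\lambda_2)$. If $\lambda_0\le1$, this block has loss at least $cN$. Hence $\lambda_0>1$.

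In Block III, let the solution $\hat\beta$ have $k$ nonzeros. Compare it with a vector that has $k_0=\lceil N^{15/16}\rceil$ entries equal to $M/k_0$ and zeros elsewhere. This vector has loss at most $\zeta^2M^2/k_0\le N^{5/16}$, and ridge penalty at most $2N^{15/16}$. Its least squares term exceeds that of $\hat\beta$ by at most
$$N^{5/16}+2\sqrt N\,(N^{5/32}+N^{1/8})\le N^{15/16}.$$
Thus $\lambda_0(k-k_0)\le3N^{15/16}$, and so $k\le5N^{15/16}$.

The bound on the loss along $e_0$ gives $\sum_j\hat\beta_j\ge M/2$. Hence $\|\hat\beta\|\ge M/(2\sqrt k)$, and the loss is at least
$$\zeta^2\|\hat\beta-b\mathbf 1\|^2\ge\zeta^2\Big(\frac M{2\sqrt k}-\frac M{\sqrt N}\Big)^2\ge cN^{5/16}.$$
This exceeds $N^{1/4}$ for large $N$, a contradiction. Therefore $R_{\{0,2\}}\ge c\,p^{1/4}$. ∎
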